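\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Risk}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{stat}}}
\newcommand{\ea}{\varepsilon_{\mathrm{ad}}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\ind}{\mathbf 1}

\title{Cumulative Regret of Envelope Maximization in\\
Lipschitz Bandits with an Unknown Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

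\begin{document}
\maketitle

\begin{abstract}
LiP-UCB, the extension of the Piyavskii--Shubert algorithm to noisy Lipschitz bandits due to Ozaki and Liu, requires the sub-Gaussian parameter $\sigma$ as an input, and its regret bound carries a logarithm of the horizon $T$.
We propose Nested Clipping UCB (NC-UCB), which also maximizes an envelope but takes only an exploration budget in place of $\sigma$.
In every dimension $d\ge3$, a single choice of the budget attains the minimax expected regret for all $\sigma\ge0$ at once, up to a universal constant and with no logarithmic factor. A finite $q$th moment with $(d-2)(q-2)\ge2$ suffices for this, and the threshold is sharp.
In dimensions two and one, an unknown sub-Gaussian parameter costs a factor of exact order $(\log T)^{1/6}$ and $(T\log T)^{1/5}$, respectively.
These results follow from matching bounds on the whole trade-off between noiseless and noisy regret.
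When $\sigma$ is known, NC-UCB satisfies the bound of Ozaki and Liu at confidence $1-\delta$ in every dimension, with their logarithmic factor reduced to $\log(e/\delta)$.
\end{abstract}

\begin{table}[t]
\centering\small
\caption{Regret bounds for $L$-Lipschitz functions on $[0,1]^d$.
We write $B_0=\sqrt d\,LT^{(d-1)/d}$, $\Phi(x)=((\sqrt d\,L)^d\sigma^2x)^{1/(d+2)}T^{(d+1)/(d+2)}$, and $\ell=\log(e/\delta)$.
The factor $\Lambda_T$ of \citet{ozaki} is at least $\log(T^2/\delta)$.
The constant $C$ is universal, and $C_d$ depends on $d$.
Type P means with probability at least $1-\delta$, and type E means in expectation.
The second row is for fixed $\sigma>0$ and large $T$.}
\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llllcl}
\toprule
Result & $\sigma$ & Noise & Dimension & Type & Bound\\
\midrule
\citet{ozaki} & known & sub-Gaussian & all & P & $C_d(B_0+\Phi(\Lambda_T))$\\
MOSS on a grid (App.~\ref{app:existing}) & known & sub-Gaussian & all & E & $C_d\Phi(1)$\\
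\midrule
Corollary~\ref{cor:known} & known & sub-Gaussian & all & P & $C(B_0+\Phi(\ell))$\\
Corollary~\ref{cor:known} & known & finite variance & all & E & $C(B_0+\Phi(1))$\\
Corollary~\ref{cor:unknown} & unknown & sub-Gaussian & $d\ge3$ & P & $C(\ell^{1/d}B_0+\Phi(\ell))$\\
Corollary~\ref{cor:unknown} & unknown & $q$th moment & $(d-2)(q-2)\ge2$ & E & $C(B_0+\Phi(1))$\\
Corollary~\ref{cor:unknown} & unknown & sub-Gaussian & $d=2$ & E & $C(B_0+\Phi(\log(eT)))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

In a Lipschitz bandit, a learner makes $T$ noisy evaluations of an unknown $L$-Lipschitz function $f$ on $[0,1]^d$ and pays the cumulative regret $R_T$, the total amount by which the values at its queries fall short of the maximum \citep{kleinberg04,ksu,hoo}.
With exact evaluations, the classical method of \citet{piyavskii} and \citet{shubert} (PS) queries a maximizer of an upper envelope of $f$.
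\citet{ozaki} showed that this method has the optimal regret order $\sqrt d\,LT^{(d-1)/d}$, and extended it to $\sigma$-sub-Gaussian noise. Their main result (Theorem~4.3 of that paper) is that the extension, LiP-UCB, satisfies
\begin{equation}
R_T\le C_d\Bigl(LT^{(d-1)/d}+(L^d\sigma^2\Lambda_T)^{1/(d+2)}T^{(d+1)/(d+2)}\Bigr)
\label{eq:OL}
\end{equation}
with probability at least $1-\delta$, where $\Lambda_T\ge\log(T^2/\delta)$ is a logarithmic factor.
The bound interpolates between the noiseless and the noisy rate, but each $\sigma$ requires a different tuning.
Among the problems they leave open are the logarithmic factor and the case of unknown parameters.

This paper asks whether one policy can attain \eqref{eq:OL}, without the logarithm, for all $\sigma$ simultaneously.
Existing methods do not answer this.
MOSS on a grid avoids the logarithm in expectation \citep{moss,bsy}, but both its grid and its index depend on $\sigma$.
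Variance-adaptive tree search needs a bound on the noise \citep{vhct}.
The method of \citet{bgv} needs no such bound, but it controls only the simple regret.
For cumulative regret with finitely many arms, an unknown scale is known to have a polynomial cost \citep{hs,gm}, which suggests a negative answer.

A positive answer has to overcome two difficulties.
First, a region that has produced only low and identical observations may still be optimal, because its mean may be carried by rare large rewards. The policy must test for this while spending no more than the noiseless regret.
Second, a policy that is optimal without noise must use cells so small that each receives only a few observations. If noise is present, the confidence bounds of these cells can be wrong with constant probability, and an envelope defined as a minimum inherits every such error.

We meet the first difficulty by giving each cell a quota of observations, proportional to its volume and inversely proportional to its diameter. The quotas of all scales together cost only a constant multiple of one budget $B$.
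We meet the second by replacing the minimum over scales with a composition of projections onto intervals. Finer cells can then move the value of a coarser cell only by a multiple of its own discretization error.
The analysis may therefore stop at the scale appropriate to the true $\sigma$ and ignore all finer ones.

Our contributions are the following.
\begin{itemize}
\item For every budget $B$, we bound the regret of the resulting algorithm, NC-UCB, by the sum of $B$, a statistical term without $\log T$, and an adaptation term (Theorem~\ref{thm:upper}). The constant is universal, and the bound in expectation needs only moments of the noise.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). Hence, for any policy, some budget makes the worst-case regret of NC-UCB at most a universal constant times that of the policy, at every noise level and for every moment order (Corollary~\ref{cor:complete}).
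\item For known $\sigma$, we obtain \eqref{eq:OL} with $\log(e/\delta)$ in place of $\Lambda_T$ and $C\sqrt d$ in place of $C_d$ (Corollary~\ref{cor:known}).
\item For unknown $\sigma$, we show that the answer to the question above is positive exactly when $d\ge3$, and we determine the price of adaptation in every dimension and for every moment order $q\ge2$ (Corollaries~\ref{cor:unknown} and~\ref{cor:price}).
\end{itemize}
Section~\ref{sec:setting} defines the problem, Section~\ref{sec:budget} presents the algorithm and the two theorems, and Sections~\ref{sec:known} and~\ref{sec:unknown} choose the budget.
Table~\ref{tab} compares the upper bounds. Appendix~\ref{app:existing} describes related methods and the ideas taken from them, and the proofs follow it.

\section{Problem Setting}\label{sec:setting}

We use the model of \citet{ozaki} with a wider family of noise conditions.
Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $C$ denotes a universal constant that may change from line to line.

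\begin{assumption}[Lipschitz continuity]\label{ass:lip}
The function $f$ maps $\X=[0,1]^d$ to $[0,1]$ and satisfies $|f(x)-f(y)|\le L\|x-y\|$ for a known $L>0$.
\end{assumption}

In round $t=1,\dots,T$, a possibly randomized policy $\A$ queries $x_t\in\X$ and observes $Y_t=f(x_t)+\eta_t$.
The policy is given $d$, $L$, and $T$.
Let $\mathcal F_t$ be generated by its internal randomness and the first $t$ rounds, so that $x_t$ is $\mathcal F_{t-1}$-measurable.
Noise classes are indexed by a level $\sigma\ge0$ and a tail type $q$, which is either a number in $[2,\infty)$ or the symbol $\sg$.

\begin{assumption}[Noise class $\mathcal P_{\sigma,q}$]\label{ass:noise}
For every $t$, we have $\E[\eta_t\mid\mathcal F_{t-1}]=0$. If $q\in[2,\infty)$, then $\E[|\eta_t|^q\mid\mathcal F_{t-1}]\le\sigma^q$. If $q=\sg$, then $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.
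\end{assumption}

The class $\mathcal P_{\sigma,\sg}$ is the one in \eqref{eq:OL}. In every class the conditional variance is at most $\sigma^2$.

Let $x^\star$ be a maximizer of $f$, and put $f^\star=f(x^\star)$, $\Delta(x)=f^\star-f(x)$, $\Delta_t=\Delta(x_t)$, and $R_T=\sum_{t\le T}\Delta_t$. We abbreviate
\[
H\coloneqq\sqrt d\,L,\qquad B_0\coloneqq HT^{(d-1)/d}.
\]
Every policy satisfies $R_T\le T\min\{1,H\}$.
The worst-case regret of a policy and the minimax value are
\[
\Risk_T(\A;\sigma,q)\coloneqq\sup_f\sup_{\mathcal P_{\sigma,q}}\E[R_T],
\qquad
V_T(L,\sigma,q)\coloneqq\inf_{\A}\Risk_T(\A;\sigma,q).
\]
In the minimax value the policy may depend on $\sigma$ and $q$.
For $\sigma=0$ the tail type is irrelevant, and we write $\Risk_T(\A;0)$.

\section{The Fixed-Budget Case}\label{sec:budget}

This section treats an arbitrary budget $B\ge B_0$, which represents the regret that the learner accepts on noiseless instances.
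We determine the best regret that is compatible with this budget at each noise level.

\subsection{NC-UCB}

Besides $B$, the algorithm has a confidence parameter $\ell\ge1$. For $h>0$, define
\[
\nu(h)\coloneqq T\Bigl(\frac hH\Bigr)^d,\qquad k(h)\coloneqq\frac Bh\Bigl(\frac hH\Bigr)^d .
\]
Both functions are nondecreasing.
Let $M=\lfloor(\log_2T)/d\rfloor$. For $0\le m\le M$, let $\mathcal D_m$ be the partition of $\X$ into $2^{md}$ dyadic cubes of side $2^{-m}$, with boundaries assigned so that the partitions are nested.
We call these cubes the cells of level $m$, and write $Q_m(x)$ for the one containing $x$. Put
\[
h_m=H2^{-m},\qquad \nu_m=\nu(h_m)=T2^{-md},\qquad k_m=k(h_m)=B2^{-md}/h_m .
\]
On a cell of level $m$, the function $f$ varies by at most $h_m$. Since $2^{md}\le T$ and $B\ge B_0$, we have $\nu_m\ge1$ and $k_m\ge1$.

For $Q\in\mathcal D_m$, let $N_t(Q)$ be the number of queries in $Q$ up to round $t$.
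Let $\hat\mu_t(Q)$ and $\hat s_t(Q)$ be the mean and the standard deviation, with divisor $N_t(Q)$, of the corresponding observations.
The cell is \emph{mature} at time $t$ if it has met its quota, $N_t(Q)\ge k_m$. Its index is then
\begin{equation}
U_t(Q)\coloneqq\hat\mu_t(Q)+\phi_m(N_t(Q))\,\hat s_t(Q),\qquad
\phi_m(n)\coloneqq\min\Bigl\{1,\ 32\sqrt{\ell/n}\,(\nu_m/n)^{1/4}\Bigr\}.
\label{eq:index}
\end{equation}
Define a map $\Pi_{t,Q}$ on $(-\infty,+\infty]$ as follows. If $Q$ is mature, it is the projection onto $[U_t(Q)-3h_m,\,U_t(Q)+3h_m]$. Otherwise it is the constant $+\infty$. The envelope is
\[
\overline f_t(x)\coloneqq\Pi_{t,Q_0(x)}\circ\Pi_{t,Q_1(x)}\circ\dots\circ\Pi_{t,Q_M(x)}(+\infty).
\]
It is maximized through the recursion
\begin{equation}
W_t(Q)\coloneqq\Pi_{t,Q}\Bigl(\max_{Q'\text{ child of }Q}W_t(Q')\Bigr),
\label{eq:W}
\end{equation}
in which the inner maximum is read as $+\infty$ at level $M$.
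The maps $\Pi_{t,Q}$ are nondecreasing, so $W_t(\X)=\max_x\overline f_t(x)$, and the descent in Algorithm~\ref{alg} ends at a maximizer.
Ties between children may be broken by any measurable rule.

\begin{algorithm}[t]
\caption{NC-UCB}\label{alg}
\begin{algorithmic}[1]
\Require $d$, $L$, $T$, budget $B\ge B_0$, confidence parameter $\ell\ge1$
\State Every cell starts with $N_0=0$ and $W_0=+\infty$
\For{$t=1,\dots,T$}
\State Starting from $\X$, move $M$ times to a child with the largest value of $W_{t-1}$
\State Query the center $x_t$ of the cell reached, and observe $Y_t$
\State For $m=M,\dots,0$, update the statistics of $Q_m(x_t)$ and its value \eqref{eq:W}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Without the lower endpoints of the intervals, a composition of the projections would be a minimum of upper bounds over scales, as in LiP-UCB and HOO \citep{hoo}. The lower endpoints are what makes errors in small cells harmless.
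Since only $M+1$ cells change in a round, keeping the visited children of each cell in a heap gives exact maximization in $O(d+\log T)$ arithmetic operations per round.
\end{remark}

\subsection{Regret Analysis}

The tail type enters through a function $\psi_q$. Put $\psi_q(u)=\sqrt u$ for $0<u\le1$, and for $u\ge1$ put
\[
\psi_q(u)=u^{1-1/q}\quad(2\le q<\infty),\qquad \psi_{\sg}(u)=\frac{u}{\sqrt{1+\log u}}.
\]
In all cases $\psi_q$ is continuous, $\psi_q(u)/\sqrt u$ is nondecreasing, and $\psi_q(u)/u$ is nonincreasing. In particular, $\sqrt u\le\psi_q(u)\le\max\{u,\sqrt u\}$.
For large $u$, the quantity $\sigma/\psi_q(u)$ is the order of the largest shift of the mean that noise in $\mathcal P_{\sigma,q}$ can hide in an event of probability $1/u$.

Let $\es$ and $\ea$ be the unique solutions of
\begin{equation}
\es\sqrt{\nu(\es)/\ell}=\sigma,\qquad \ea\,\psi_q\bigl(k(\ea)/\ell\bigr)=\sigma,
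\label{eq:scales}
\end{equation}
both being zero if $\sigma=0$. Thus $\es=(H^d\sigma^2\ell/T)^{1/(d+2)}$. Finally, set
\[
\eps\coloneqq\max\{B/T,\ \es,\ \ea\}.
\]

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following holds under Assumptions~\ref{ass:lip} and~\ref{ass:noise} for all $d\ge1$, $L>0$, $T\ge1$, $B\ge B_0$, and $\sigma\ge0$.
\begin{enumerate}
\item[(i)] With $\ell=1$, NC-UCB satisfies $\E[R_T]\le CT\eps$ for every tail type $q$.
\item[(ii)] With $\ell=\log(e/\delta)$, where $\delta\in(0,1)$, and $q=\sg$, it satisfies $R_T\le CT\eps$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
The algorithm uses neither $\sigma$ nor $q$. We call $T\es$ the statistical term and $T\ea$ the adaptation term.
For example, if $\ell=1$, $q\in[2,\infty)$, and $\ea\ge B/T$, then $\ea=(H^d\sigma^{q'}/B)^{1/(d-1+q')}$ with $q'=q/(q-1)$.
Appendix~\ref{app:upper} contains the proof.

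\medskip\noindent\textbf{Proof sketch.}
Fix a level $j$ with $h_j$ of order $\eps$, and consider the largest cells on which the gap exceeds a fixed multiple of the discretization error.
They are disjoint, and filling the quota of each costs $O(B)$ times its volume.
Once such a cell is mature, it is selected only if an index of level at most $j$ is too low at $x^\star$ or too high at the query (Lemmas~\ref{lem:round} and~\ref{lem:path}).
Underestimation concerns only one cell per level, so no union bound over cells is needed. A self-normalized inequality bounds it and produces $\psi_q$ (Lemma~\ref{lem:under}).
Overestimation is summed over cells in norm (Lemma~\ref{lem:over}). Both contributions decay geometrically toward the root.

\medskip
None of the three terms in $\eps$ can be improved.

\begin{theorem}\label{thm:lower}
Let $\A$ be any policy, and define $\eps$ with $\ell=1$ and $B=\max\{B_0,\Risk_T(\A;0)\}$. For every $\sigma\ge0$ and every tail type $q$,
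\[
\Risk_T(\A;\sigma,q)\ge\frac{T}{640}\min\{1,H,\eps\}.
\]
\end{theorem}
Appendix~\ref{app:lower} contains the proof.

\medskip\noindent\textbf{Proof sketch.}
The new term is $\ea$. On a noiseless function with one peak of height $h$, the policy makes at most $B/h$ queries away from the peak in expectation.
A typical ball of radius $2h/L$ therefore receives a number of queries governed by $k$.
In such a ball we place a peak of height $2h$ whose entire mean is carried by rewards too rare to appear among those queries.

\begin{corollary}\label{cor:complete}
For every policy $\A$ there is a budget $B\ge B_0$ such that NC-UCB with $\ell=1$ satisfies
$\Risk_T(\text{\rm NC-UCB};\sigma,q)\le C\,\Risk_T(\A;\sigma,q)$ simultaneously for all $\sigma$ and $q$.
\end{corollary}
This corollary and those below are proved in Appendix~\ref{app:cor}.

\section{The Known-Noise Case}\label{sec:known}

If $\sigma$ is available, the budget can be raised to the statistical term, and the adaptation term disappears.

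\begin{corollary}\label{cor:known}
Let $d\ge1$ and $B=\max\{B_0,T\es\}$. Then both parts of Theorem~\ref{thm:upper} hold with $CT\eps$ replaced by
\[
C\Bigl(HT^{(d-1)/d}+(H^d\sigma^2\ell)^{1/(d+2)}T^{(d+1)/(d+2)}\Bigr).
\]
Moreover, for every $q$, the value $V_T(L,\sigma,q)$ is within universal constant factors of
\begin{equation}
\min\Bigl\{T,\ HT,\ HT^{(d-1)/d}+(H^d\sigma^2)^{1/(d+2)}T^{(d+1)/(d+2)}\Bigr\}.
\label{eq:minimax}
\end{equation}
\end{corollary}
Under the assumptions on $f$ and the noise made by \citet{ozaki}, part (ii) is therefore \eqref{eq:OL} with $\log(e/\delta)$ for $\Lambda_T$ and $C\sqrt d$ for $C_d$.

\section{The Unknown-Noise Case}\label{sec:unknown}

We now choose the budget without reference to the noise. In dimension three and above, the noiseless regret already pays for all the exploration that is needed.

\begin{corollary}\label{cor:unknown}
Let $B=\ell^{1/d}B_0$. Suppose that $d\ge3$, and that either $q=\sg$ or $(d-2)(q-2)\ge2$. Then both parts of Theorem~\ref{thm:upper} hold, for every $\sigma\ge0$, with $CT\eps$ replaced by
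\[
C\Bigl(\ell^{1/d}HT^{(d-1)/d}+(H^d\sigma^2\ell)^{1/(d+2)}T^{(d+1)/(d+2)}\Bigr).
\]
If $d=2$ and $q=\sg$, they hold with $C\bigl(H\sqrt{\ell T}+(H^2\sigma^2\ell\log(eT))^{1/4}T^{3/4}\bigr)$.
\end{corollary}
In particular, the single policy with $\ell=1$ and $B=B_0$ attains \eqref{eq:minimax} for all $\sigma$ in every dimension $d\ge3$, and a fourth moment always suffices.

To describe the remaining cases, define the price of adaptation
\[
\rho_T(q)\coloneqq\inf_{\A}\sup_{\sigma\ge0}\frac{\Risk_T(\A;\sigma,q)}{V_T(L,\sigma,q)}.
\]

\begin{corollary}\label{cor:price}
Fix $d$, $L$, and $q$, and let $T\to\infty$. Then
\[
\rho_T(\sg)=\begin{cases}\Theta\bigl((T\log T)^{1/5}\bigr),&d=1,\\ \Theta\bigl((\log T)^{1/6}\bigr),&d=2,\\ \Theta(1),&d\ge3,\end{cases}
\]
and, for $2\le q<\infty$,
\[
\rho_T(q)=\Theta(T^\gamma),\qquad \gamma=\frac{\bigl(2-(d-2)(q-2)\bigr)_+}{d\bigl((d+4)q-2\bigr)}.
\]
Moreover, for $d=2$, policies with $\Risk_T(\A;0)=O(\sqrt T)$ have $\Risk_T(\A;\sigma,\sg)=\Omega\bigl(T^{3/4}(\log T)^{1/4}\bigr)$ for each fixed $\sigma>0$.
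\end{corollary}
Thus the moment threshold in Corollary~\ref{cor:unknown} is sharp.
In the plane, the factor $(\log T)^{1/4}$ of \eqref{eq:OL} can be removed when $\sigma$ is known, whereas it is exactly the cost of keeping the noiseless rate when $\sigma$ is unknown.

\section{Conclusion}

An envelope built from nested projections attains the guarantee of LiP-UCB without the logarithm of the horizon and, for $d\ge3$, attains the minimax expected regret without knowledge of the noise level (Corollaries~\ref{cor:known} and~\ref{cor:unknown}).
In every dimension, varying its budget traces out all optimal trade-offs between noise levels, up to a universal constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

It remains to treat an unknown Lipschitz constant together with an unknown noise level, noise of infinite variance, and the optimal dependence on $\delta$ when $\sigma$ is unknown.

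\section{Discussion}

Two points delimit these results.
First, the noise in the proof of Theorem~\ref{thm:lower} is generated independently in each round, but its law depends on the query point. This is allowed by Assumption~\ref{ass:noise} and by the assumption of \citet{ozaki}.
If the noise is known to be Gaussian with one variance everywhere, repeated queries at a single point estimate $\sigma$, and our lower bound on the price of adaptation does not apply.

Second, we improve \eqref{eq:OL} by changing the envelope. Whether LiP-UCB itself incurs the logarithmic factor is a separate question, which we do not settle. We have also made no attempt to optimize the numerical constants.

\appendix

\section{Details of Existing Methods}\label{app:existing}

\subsection{Methods with a Known Noise Scale}
The expected rate $T^{(d+1)/(d+2)}$ without a logarithm is not new when the noise level is known.
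It is obtained by discretization in \citet[Section~2.2]{bsy}, and \citet[Appendix~A.4]{ozaki} derive the version in Table~\ref{tab} from MOSS.
Lipschitz bandits under known moment bounds were studied by \citet[Section~4.5 of the full version]{ksu} and \citet{lu}.
The VHCT algorithm of \citet{vhct} uses empirical variances on a tree, and its confidence radius has an additional term proportional to a known range of the noise.

\subsection{Methods with an Unknown Noise Scale}
The closest upper bound we know is that of \citet{bgv}, who recover the noiseless and the noisy rate of the simple regret with one algorithm, up to logarithms. Exploration is not charged under that criterion, so the adaptation term does not arise.
The closest lower bounds are those of \citet{hs} and \citet{gm}. For finitely many arms, they establish trade-offs between distribution-free and distribution-dependent regret when the range or a moment bound is unknown, and they attain these trade-offs with additional exploration.

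\subsection{Origins of the Techniques}
The tree recursion modifies that of HOO \citep{hoo}.
The index \eqref{eq:index} combines the empirical variance of UCB-V \citep{ucbv} with the idea, from MOSS \citep{moss}, of comparing a visit count with its value under uniform allocation.
The quotas are a deterministic analogue of sampling inversely to the gap \citep{abelong}.
The supermartingale in Lemma~\ref{lem:block} is of the type used by \citet{fgl}, with a correction for unbounded increments.
In the lower bound, the perturbation by a rare large reward is that of \citet{hs}. Hiding a higher peak next to a visible one follows the lower bounds for unknown smoothness of \citet{lc} and \citet{hadiji}. The uniformly placed cone is taken from \citet[Proposition~3.2]{ozaki}, who build on \citet{mv}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Setup and Notation}
Fix $Q\in\mathcal D_m$. Let $\tau_n$ be the round of the $n$th query in $Q$, with $\tau_n=T+1$ if there is none. Put $\xi_n=\eta_{\tau_n}$, where $\eta_{T+1}=0$.
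Since queries are predictable, $\tau_n-1$ is a stopping time, and $(\xi_n)$ is adapted to $\mathcal G_n=\mathcal F_{\tau_{n+1}-1}$.
Decomposing according to the events $\{\tau_n=t\}\in\mathcal F_{t-1}$ shows that $(\xi_n)_{n\ge1}$ satisfies Assumption~\ref{ass:noise} with respect to $(\mathcal G_n)$. Define
\[
S_n=\sum_{i\le n}\xi_i,\qquad [S]_n=\sum_{i\le n}\xi_i^2,\qquad
s_n=\Bigl(\frac{[S]_n}n-\frac{S_n^2}{n^2}\Bigr)^{1/2},\qquad
\omega_n(Q)=\frac{S_n}n+\phi_m(n)s_n .
\]
Thus $\omega_n(Q)$ is the index computed from the noise alone.
The empirical standard deviation is a seminorm of the sample, $f$ varies by at most $h_m$ on $Q$, and $\phi_m\le1$. Hence, if $Q$ is mature at time $t$,
\begin{equation}
\bigl|U_t(Q)-f(x)-\omega_{N_t(Q)}(Q)\bigr|\le2h_m\qquad(x\in Q).
\label{eq:U}
\end{equation}
We measure underestimation at the optimum and total overestimation by
\[
D_m=\sup_{n\ge k_m}\bigl(-\omega_n(Q_m(x^\star))-h_m\bigr)_+,\qquad
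G_m=\sum_{Q\in\mathcal D_m}\sum_{n\ge1}\bigl(\omega_n(Q)-h_m\bigr)_+ .
\]

We use two classical maximal inequalities. Kolmogorov's inequality gives $\Prob(\max_{n\le N}|S_n|\ge y)\le N\sigma^2/y^2$. Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.
We also use the fact that a $\sigma$-sub-Gaussian variable $\xi$ satisfies
\begin{equation}
\|\xi\|_{L^p}\le\sigma\sqrt{2p}\quad(p\ge2),\qquad \E e^{\xi^2/(4\sigma^2)}\le\sqrt2 .
\label{eq:sg}
\end{equation}
For the first bound, integrating the tail gives $\E|\xi|^p\le2(2\sigma^2)^{p/2}\Gamma(p/2+1)\le2(\sigma^2p)^{p/2}$. For the second, average the defining inequality over $\lambda\sim N(0,1/(2\sigma^2))$.

\subsection{A Pathwise Bound}
The two lemmas of this subsection hold for every realization of the noise.

\begin{lemma}\label{lem:round}
If $Q_m(x_t)$ is mature at time $t-1$, then so are all its ancestors, and
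\[
\Delta_t\le12h_m+\sum_{i\le m}D_i+g_t,\qquad
g_t\coloneqq\sum_{i\le m}\bigl(\omega_{N_{t-1}(Q_i(x_t))}(Q_i(x_t))-h_i\bigr)_+ .
\]
\end{lemma}
\begin{proof}
All statistics are taken at time $t-1$. A cell has $W=+\infty$ if and only if it is immature.
An immature cell of level $i<M$ has a child with fewer than $2^{-d}k_i\le k_{i+1}$ visits, and this child is immature.
So once the descent enters an immature cell, it meets only immature cells. This proves the first claim.

The projection $\Pi$ onto an interval $[a,b]$ satisfies
\begin{equation}
a\le\Pi(v)\le b,\qquad \min\{v,b\}\le\Pi(v)\le\max\{v,a\}.
\label{eq:proj}
\end{equation}
Put $D=\sum_{i\le m}D_i$, and let $i\le m$. If $Q_i(x^\star)$ is mature, then by \eqref{eq:U} and the definition of $D_i$, its interval has $a\ge f^\star-6h_i-D$ and $b\ge f^\star-D$. By \eqref{eq:proj},
\[
W(Q_m(x^\star))\ge f^\star-6h_m-D,\qquad
W(Q_i(x^\star))\ge\min\{W(Q_{i+1}(x^\star)),\,f^\star-D\}\quad(i<m).
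\]
These inequalities are trivial for immature cells. Therefore $W(\X)\ge f^\star-6h_m-D$.

The cells $Q_i(x_t)$ with $i\le m$ are mature, and by \eqref{eq:U} their intervals have $a\le f(x_t)+g_t$ and $b\le f(x_t)+6h_i+g_t$.
Since the descent selects a child with the largest value, \eqref{eq:proj} gives
\[
W(Q_m(x_t))\le f(x_t)+6h_m+g_t,\qquad
W(Q_i(x_t))\le\max\{W(Q_{i+1}(x_t)),\,f(x_t)+g_t\}\quad(i<m).
\]
Therefore $W(\X)\le f(x_t)+6h_m+g_t$. Comparing the two bounds on $W(\X)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:path}
For every $j\in\{0,\dots,M\}$,
\[
R_T\le100B+25Th_j+2\sum_{m\le j}(TD_m+G_m).
\]
\end{lemma}
\begin{proof}
Call a cell $Q$ of level $m\le j$ \emph{poor} if $\inf_Q\Delta>24h_m$. On a cell of level $m\le j$ that is not poor, $\Delta\le25h_m$.
The rounds in which $x_t$ lies in no poor cell thus contribute at most $25Th_j$.

In every other round, $x_t$ lies in a unique poor cell $Q$ that is maximal under inclusion. Let $m$ be its level.
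The root is not poor, so $Q$ has a parent, and this parent is not poor. Hence $24h_m<\Delta_t\le50h_m$.

The cell $Q$ is immature in at most $\lceil k_m\rceil\le2k_m$ of the rounds in which it is selected. These rounds contribute at most $100h_mk_m=100B\operatorname{vol}(Q)$.
The maximal poor cells are disjoint, so the total over all of them is at most $100B$.

If $Q$ is mature, then Lemma~\ref{lem:round} and $12h_m<\Delta_t/2$ give $\Delta_t\le2\sum_{i\le j}D_i+2g_t$.
A given pair of a cell and a visit count appears in $g_t$ for at most one $t$. So the terms $g_t$ of these rounds sum to at most $\sum_{i\le j}G_i$.
\end{proof}

\subsection{Bounds on the Estimation Errors}
In this subsection $\sigma>0$, and either $\ell=1$ and $q$ is arbitrary, or $\ell\ge1$ and $q=\sg$.
We fix a level $m$, and drop $m$, $q$, and the cell from the notation $h_m,\nu_m,k_m,\phi_m,\psi_q,\omega_n(Q)$.

\begin{lemma}\label{lem:late}
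If $v>0$ and $r\coloneqq z\sqrt{v/\ell}/\sigma\ge2$, then $\Prob(\exists n\ge v:S_n<-nz)\le Ce^{-\ell}r^{-2}$.
\end{lemma}
\begin{proof}
For $\ell=1$, apply Kolmogorov's inequality to the blocks $2^av\le n<2^{a+1}v$. The probability is at most $\sum_{a\ge0}2^{a+1}v\sigma^2/(2^avz)^2=4r^{-2}$.
For $q=\sg$, apply Ville's inequality to $\exp(-\lambda S_n-n\lambda^2\sigma^2/2)$ with $\lambda=z/\sigma^2$. The probability is at most $e^{-\ell r^2/2}\le e^{-\ell}e^{-r^2/4}\le4e^{-\ell}r^{-2}$.
\end{proof}

The next lemma shows that a large sum is unlikely to have a small quadratic variation.

\begin{lemma}\label{lem:block}
Let $N\ge\ell$, $\kappa>0$, and $y>0$ be real, and put $\lambda_N=\ell\psi(N/\ell)/(8\sigma N)$. Then
\[
\Prob\Bigl(\exists n\le N:\ S_n\le-y,\ [S]_n\le\frac{4y^2}{\kappa}\Bigr)
\le\Bigl(\frac{N\sigma^2}{y^2}\Bigr)^{3/4}e^{\ell/4-\kappa/64}+e^{\ell-\lambda_Ny/2}.
\]
\end{lemma}
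\begin{proof}
For all real $x$ and all $p\ge1$, we have $e^{x-x^2}\le1+x+|2x|^p$.
For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$ the left side is at most $1$ and the right side is at least $1$.

Put $u=N/\ell\ge1$ and let $0<\lambda\le\lambda_N$. We claim that
\[
\E\bigl[e^{-\lambda\xi_n-\lambda^2\xi_n^2}\mid\mathcal G_{n-1}\bigr]
\le1+(2\lambda)^p\,\E\bigl[|\xi_n|^p\mid\mathcal G_{n-1}\bigr]\le1+1/u
\]
for a suitable $p$. If $q$ is a number, take $p=q$ and use $\lambda_N=u^{-1/q}/(8\sigma)$.
If $q=\sg$, take $p=2(1+\log u)$. Then $2\lambda_N\sigma\sqrt{2p}=1/2$, so by \eqref{eq:sg} the moment term is at most $2^{-p}\le1/u$.

Consequently $\exp(-\lambda S_n-\lambda^2[S]_n-n/u)$ is a supermartingale.
Take $\lambda=\min\{\lambda_N,\kappa/(8y)\}$. On the event in the statement, the exponent reaches at least $\lambda y-\lambda y/2-\ell$. By Ville's inequality, the probability $P$ of this event is at most $e^{\ell-\lambda y/2}$.
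If $\lambda=\lambda_N$, this is the second term of the claim. Otherwise $P\le e^{\ell-\kappa/16}$, while Kolmogorov's inequality gives $P\le N\sigma^2/y^2$. Writing $P=P^{1/4}P^{3/4}$ gives the first term.
\end{proof}

\begin{lemma}\label{lem:under}
Let $w\ge\max\{\sigma\sqrt{\ell/\nu},\ \sigma/\psi(k/\ell)\}$. There is a universal constant $C_1$ such that, for all $z\ge128w$,
\[
\Prob(\exists n\ge k:\ \omega_n<-z)\le C_1e^{-\ell}(w/z)^{3/2}.
\]
\end{lemma}
\begin{proof}
The inequality $\omega_n<-z$ implies $S_n<-nz$. So Lemma~\ref{lem:late} with $v=\nu$ handles all $n\ge\nu$.
If $k<320\ell$, then $\psi(k/\ell)\le18\sqrt{k/\ell}$, so $\sigma\sqrt{\ell/k}\le18w$, and Lemma~\ref{lem:late} with $v=k$ proves the whole claim.
It remains to treat $k\ge320\ell$ and $k\le n<\nu$.

Suppose that $\omega_n<-z$ for such an $n$. There are integers $a\ge1$ and $b\ge0$ such that $N=2^ak$ and $y=2^{b-1}Nz$ satisfy
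\[
N/2\le n<N,\qquad y\le-S_n<2y.
\]
In particular $640\ell\le N<2\nu$. Since $\phi(n)s_n<|S_n|/n$ and $\phi(n)\le1$,
\[
[S]_n=ns_n^2+\frac{S_n^2}n\le\frac{2S_n^2}{n\phi(n)^2}\le\frac{4y^2}{\kappa_N},
\qquad \kappa_N\coloneqq\min\Bigl\{\frac N4,\ 512\,\ell\sqrt{\frac\nu N}\Bigr\}.
\]
It therefore suffices to sum the bound of Lemma~\ref{lem:block}, with $\kappa=\kappa_N$, over these pairs $(a,b)$.

Consider the first terms. The range of $N$ gives $\kappa_N/128\ge5\ell/4$, so
\[
e^{\ell/4-\kappa_N/64}\le e^{-\ell}e^{-\kappa_N/128}
\le e^{-\ell}\bigl(e^{-N/512}+e^{-4\sqrt{\nu/N}}\bigr)
\le Ce^{-\ell}\bigl(N^{-3/4}+(N/\nu)^{3/2}\bigr).
\]
Also $\sum_{b\ge0}(N\sigma^2/y^2)^{3/4}\le C(\sigma/z)^{3/2}N^{-3/4}$. The first terms thus sum to at most
\[
Ce^{-\ell}\Bigl(\frac\sigma z\Bigr)^{3/2}\sum_{a\ge1:\,N<2\nu}\bigl(N^{-3/2}+N^{3/4}\nu^{-3/2}\bigr)
\le Ce^{-\ell}\Bigl(\frac\sigma z\Bigr)^{3/2}\bigl(k^{-3/2}+\nu^{-3/4}\bigr).
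\]
This is at most $Ce^{-\ell}(w/z)^{3/2}$, because $\sigma/k\le\sigma/\psi(k/\ell)\le w$ and $\sigma/\sqrt\nu\le w$.

For the second terms, $\psi(N/\ell)\ge2^{a/2}\psi(k/\ell)\ge2^{a/2}\sigma/w$ gives
\[
\frac{\lambda_Ny}2=\frac{2^b\ell\psi(N/\ell)z}{32\sigma}\ge\ell X_{a,b},\qquad X_{a,b}\coloneqq\frac{2^{b+a/2}z}{32w}\ge4 .
\]
Hence $e^{\ell-\lambda_Ny/2}\le e^{-\ell}e^{-X_{a,b}/2}\le Ce^{-\ell}X_{a,b}^{-3/2}$. The sum over $a$ and $b$ is again at most $Ce^{-\ell}(w/z)^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:over}
If $h\ge w\coloneqq\sigma\sqrt{\ell/\nu}$, then $\|G_m\|_{L^\ell}\le CTw$.
\end{lemma}
\begin{proof}
There are $T/\nu$ cells of level $m$. Put $\theta_n=\max\{1,(\nu/n)^{1/4}\}$. We use
\[
|\omega_n|\le\frac{|S_n|}n+\phi(n)\sqrt{\frac{[S]_n}n},\qquad
\phi(n)\le\min\Bigl\{1,32\theta_n\sqrt{\frac\ell n}\Bigr\},\qquad
\sum_{n\le\nu}\frac{\theta_n}{\sqrt n}\le4\sqrt\nu,\qquad
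\sum_{n>\nu}\frac1{n^2}\le\frac2\nu .
\]

First let $\ell=1$. For the cell $Q$ we have $[S]_n\le\sum_{t\le T}\eta_t^2\ind\{x_t\in Q\}$, so $\E S_n^2=\E[S]_n\le\sigma^2\min\{n,\E N_T(Q)\}$. It follows that
\[
\E\,\omega_n(Q)^2\le C\sigma^2\theta_n^2\,n^{-2}\min\{n,\E N_T(Q)\}.
\]
Bound $(\omega_n-h)_+$ by $|\omega_n|$ for $n\le\nu$, and by $\omega_n^2/h$ for $n>\nu$. Since $\sum_QN_T(Q)=T$,
\[
\E G_m\le C\frac T\nu\sigma\sqrt\nu+C\frac{\sigma^2T}{\nu h}=CT\Bigl(w+\frac{w^2}h\Bigr)\le CTw.
\]

Now let $q=\sg$. The sum $S_n$ is $\sigma\sqrt n$-sub-Gaussian, so $\|S_n\|_{L^p}\le\sigma\sqrt{2np}$ for $p\ge2$.
Iterating the second bound in \eqref{eq:sg} gives $\E e^{[S]_n/(4\sigma^2)}\le2^{n/2}$. Hence $\Prob([S]_n>4\sigma^2(n+x))\le e^{-x}$ for $x\ge0$, and $\|\sqrt{[S]_n}\|_{L^p}\le C\sigma(\sqrt n+\sqrt p)$.
With $p=4\ell$, we obtain
\[
\|\omega_n\|_{L^{4\ell}}\le C\sigma\bigl(\sqrt{\ell/n}+\phi(n)\bigr)\le Cw\,\theta_n\sqrt{\nu/n}.
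\]
For $n>\nu$, use $(\omega_n-h)_+\le\omega_n^4/h^3$ and $\|\omega_n^4\|_{L^\ell}=\|\omega_n\|_{L^{4\ell}}^4$. Minkowski's inequality yields
\[
\|G_m\|_{L^\ell}\le C\frac T\nu\Bigl(w\sum_{n\le\nu}\theta_n\sqrt{\frac\nu n}+\frac{w^4}{h^3}\sum_{n>\nu}\frac{\nu^2}{n^2}\Bigr)\le CT\Bigl(w+\frac{w^4}{h^3}\Bigr)\le CTw.\qedhere
\]
\end{proof}

\subsection{Choice of the Scale}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a universal $K\ge128$ with $2C_1K^{-3/2}\le1$. If $H<K\eps$, then $R_T\le HT\le KT\eps$.
Otherwise, let $j\ge0$ be the largest integer with $H2^{-j}\ge K\eps$.
Since $\eps\ge B/T\ge HT^{-1/d}$, we have $j\le M$. Also $h_j<2K\eps$, so Lemma~\ref{lem:path} gives
\begin{equation}
R_T\le(100+50K)T\eps+2T\sum_{m\le j}D_m+2\sum_{m\le j}G_m .
\label{eq:final}
\end{equation}
If $\sigma=0$, both sums vanish. Let $\sigma>0$. For $m\le j$ we have $h_m\ge\eps\ge\max\{\es,\ea\}$, so \eqref{eq:scales} and monotonicity give
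\[
\sigma\le\eps\sqrt{\nu_m/\ell},\qquad \sigma\le\eps\,\psi_q(k_m/\ell).
\]
Lemma~\ref{lem:under} therefore applies to $Q_m(x^\star)$ with $w=\eps$, and shows that
\[
\Prob(D_m>x)\le C_1e^{-\ell}\Bigl(\frac{\eps}{h_m+x}\Bigr)^{3/2}\qquad(x\ge0).
\]
Using $h_m\ge2^{j-m}K\eps$, we conclude that
\begin{equation}
\sum_{m\le j}\E D_m\le2C_1\eps\sum_{m\le j}\sqrt{\eps/h_m}\le C\eps,\qquad
\Prob\Bigl(\sum_{m\le j}D_m>0\Bigr)\le2C_1K^{-3/2}e^{-\ell}\le e^{-\ell}.
\label{eq:D}
\end{equation}
Moreover, $\sigma\sqrt{\ell/\nu_m}=2^{-d(j-m)/2}\sigma\sqrt{\ell/\nu_j}\le2^{-(j-m)/2}\eps\le h_m$. So Lemma~\ref{lem:over} gives
\begin{equation}
\Bigl\|\sum_{m\le j}G_m\Bigr\|_{L^\ell}\le CT\eps .
\label{eq:G}
\end{equation}
For $\ell=1$, taking expectations in \eqref{eq:final} proves (i).
For (ii), by Markov's inequality $\sum_{m\le j}G_m$ exceeds $e$ times the right side of \eqref{eq:G} with probability at most $e^{-\ell}$.
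Together with \eqref{eq:D}, this gives $R_T\le CT\eps$ outside an event of probability at most $2e^{-\ell}<\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $g_{z,h}(x)=(h-L\|x-z\|)_+$. This $L$-Lipschitz function is positive exactly on the open ball of radius $h/L$ around $z$. By $\Gamma(x+1)\ge(x/e)^x$, the volume of that ball is
\begin{equation}
\frac{\pi^{d/2}}{\Gamma(d/2+1)}\Bigl(\frac hL\Bigr)^d\le\Bigl(\frac{\sqrt{2\pi e}\,h}{H}\Bigr)^d\le\Bigl(\frac{5h}H\Bigr)^d .
\label{eq:vol}
\end{equation}

\begin{lemma}\label{lem:bern}
Let $\zeta$ be a Bernoulli variable with mean $p\in(0,1/40]$. For every tail type $q$, the variable $(\zeta-p)/p$ satisfies the condition of Assumption~\ref{ass:noise} with level $2\psi_q(1/p)$.
\end{lemma}
\begin{proof}
If $q$ is a number, then $\|\zeta-p\|_{L^q}\le p^{1/q}+p\le2p^{1/q}$, which is the claim.
For $q=\sg$, we use the inequality of \citet{ks}, proved in full by \citet{bk}: for $0<p<1/2$ and all real $\lambda$,
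\[
\log\E e^{\lambda(\zeta-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)} .
\]
Since $(1-p)^2/p\ge e$, we have $2\log((1-p)/p)\ge1+\log(1/p)$. So $\zeta-p$ is sub-Gaussian with parameter $(1+\log(1/p))^{-1/2}=p\,\psi_{\sg}(1/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $a=\min\{1,H,\eps\}$, $\Risk_0=\Risk_T(\A;0)$, and $\Risk_\sigma=\Risk_T(\A;\sigma,q)$.
Zero noise belongs to every class, so $\Risk_\sigma\ge\Risk_0$.
Since $\eps\ge B/T$ and $k(B/T)=\nu(B/T)\ge1$, we have $\nu(\eps)\ge1$ and $k(\eps)\ge1$.
We distinguish which term attains the maximum in $\eps$. The first two cases are standard arguments, included to keep the constants universal.

\emph{Case 1: $\eps=B/T$.}
Let $h=\min\{1,HT^{-1/d}/10\}$, and take $f=g_{z,h}$ without noise, with $z$ uniform on $\X$.
Fix the internal randomness, and consider the $T$ queries that $\A$ makes when all observations are zero.
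By \eqref{eq:vol}, with probability at least $1/2$ the function $f$ vanishes at all of them. The policy then makes the same queries under $f$, and $R_T=hT$.
Hence $\Risk_0\ge\min\{T,B_0\}/20$. As $B=\max\{B_0,\Risk_0\}$, this gives $\Risk_\sigma\ge\Risk_0\ge\min\{T,B\}/20\ge Ta/20$.

\emph{Case 2: $\eps=\es$.}
Here $\sigma^2=\eps^2\nu(\eps)\ge\eps^2$. Let $h=a/20$.
For $f=0$ and for $f=g_{z,h}$ with $z\in\X$, let $Y_t$ take the two values $\pm\sigma/2$ with conditional mean $f(x_t)$. Denote the expectations by $\E_\circ$ and $\E_z$, respectively.
Then $|\eta_t|\le\sigma$, so the noise lies in every class $\mathcal P_{\sigma,q}$, by Hoeffding's lemma in the case $q=\sg$.

The KL divergence from the law with mean $0$ to the law with mean $\mu\in[0,h]$ is $-\frac12\log(1-4\mu^2/\sigma^2)\le4\mu^2/\sigma^2$.
Let $N_z$ count the rounds with $g_{z,h}(x_t)>0$. By the chain rule \citep[Lemma~15.1 and Exercise~15.8]{ls}, the divergence between the laws of the two histories is the $\E_\circ$-expectation of the sum of the one-round divergences, which is at most $4h^2\E_\circ N_z/\sigma^2$. Pinsker's inequality then gives
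\[
\E_zN_z\le\E_\circ N_z+T\sqrt{2h^2\E_\circ N_z/\sigma^2}.
\]
By \eqref{eq:vol}, $\int_\X\E_\circ N_z\,dz\le T(a/(4H))^d\le\min\{T,\nu(\eps)\}/4$.
By Jensen's inequality, $\int_\X\E_zN_z\,dz\le T/4+T/\sqrt{800}\le T/2$.
Since $R_T\ge h(T-N_z)$ under $g_{z,h}$, we obtain $\Risk_\sigma\ge hT/2=Ta/40$.

\emph{Case 3: $\eps=\ea$.}
Put $h=a/160$, $p=1/(40k(\eps))$, and $f_0=g_{0,h}$, a peak at the origin.
By \eqref{eq:vol}, the set $Z=\{z\in\X:\|z\|\ge3h/L\}$ has volume at least $1-(15h/H)^d\ge1/2$.
For $z\in Z$, the functions $f_0$ and $g_{z,2h}$ are never both positive. So $f_z=f_0+g_{z,2h}$ equals their maximum and satisfies Assumption~\ref{ass:lip}.
Under $f_z$, generate the observations as
\[
Y_t=f_0(x_t)+g_{z,2h}(x_t)\,\zeta_t/p,
\]
where the $\zeta_t$ are independent Bernoulli variables with mean $p$, independent of the internal randomness.
The noise is $g_{z,2h}(x_t)(\zeta_t-p)/p$. By Lemma~\ref{lem:bern}, it belongs to $\mathcal P_{\sigma,q}$, because
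\[
4h\psi_q(40k(\eps))\le160h\psi_q(k(\eps))\le\eps\,\psi_q(k(\eps))=\sigma .
\]

Let $x_1^0,\dots,x_T^0$ be the queries of $\A$ on $f_0$ without noise, with the same internal randomness.
Let $N$ count the rounds with $f_0(x_t^0)=0$. Each of them costs $h$, so $h\,\E N\le\Risk_0\le B$.
Let $N_z$ count the rounds with $g_{z,2h}(x_t^0)>0$; all of them are counted in $N$.
Draw $z$ uniformly from $Z$, independently of everything else. By \eqref{eq:vol},
\[
\E N_z\le2\Bigl(\frac{10h}H\Bigr)^d\frac Bh=320\cdot16^{-d}\,k(a)\le20k(\eps).
\]
Let $\mathcal E$ be the event that $\zeta_t=0$ in all rounds counted in $N_z$. Then $\Prob(\mathcal E^c)\le p\,\E N_z\le1/2$.
On $\mathcal E$, induction on $t$ shows that the run on $f_z$ has the same observations and queries as the noiseless run on $f_0$.
Where $g_{z,2h}$ vanishes, $f_z\le h$, while $\max f_z=2h$. Hence the regret under $f_z$ is at least $h(T-N_z)\ind_{\mathcal E}\ge hT\ind_{\mathcal E}-hN$.
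Taking expectations gives $\Risk_\sigma\ge hT/2-\Risk_0\ge hT/2-\Risk_\sigma$, that is, $\Risk_\sigma\ge hT/4=Ta/640$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Take $B=\max\{B_0,\Risk_T(\A;0)\}$. By Theorem~\ref{thm:upper}(i) and $R_T\le T\min\{1,H\}$, the expected regret of NC-UCB is at most $CT\min\{1,H,\eps\}$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
At $h=B/T\ge\es$ we have $k(h)=\nu(h)$, so $h\psi_q(k(h)/\ell)\ge h\sqrt{\nu(h)/\ell}\ge\sigma$. Thus $\ea\le B/T$ and $T\eps=B$.
This proves the regret bounds and, with $R_T\le T\min\{1,H\}$, the upper half of \eqref{eq:minimax}.
The lower half follows from Theorem~\ref{thm:lower}, since $\eps\ge\max\{B_0/T,\es\}$ for every budget.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
For $h\ge B/T=H(\ell/T)^{1/d}$, put $u=\nu(h)/\ell\ge1$. The choice of $B$ gives $k(h)/\ell=u^{1-1/d}$.
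The condition $(d-2)(q-2)\ge2$ is equivalent to $(1-1/d)(1-1/q)\ge1/2$, so it implies $\psi_q(u^{1-1/d})\ge\sqrt u$.
For $v\ge1$ we have $1+\log v\le2\sqrt v$, and hence $\psi_{\sg}(v)\ge v^{3/4}/\sqrt2$. Therefore
\begin{equation}
\psi_{\sg}(u^{1-1/d})\ge\sqrt{u/2}\qquad(d\ge3,\ u\ge1).
\label{eq:d3}
\end{equation}
In both cases, $h=\sqrt2\max\{B/T,\es\}$ satisfies $h\psi_q(k(h)/\ell)\ge\es\sqrt{\nu(\es)/\ell}=\sigma$. Thus $\eps\le h$, which is the first claim.

For $d=2$, take $h=\max\{B/T,\es(\log(eT))^{1/4}\}$. If $h>H$, then $R_T\le Th$ trivially.
Otherwise $u\le T$, so $h\psi_{\sg}(\sqrt u)\ge h\sqrt{u/\log(eT)}\ge\sigma$. Again $\eps\le h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $\ell=1$ and $\eps^\star=\max\{HT^{-1/d},\es\}$. Since $d$ and $L$ are fixed, $\min\{1,H,x\}$ and $\min\{H,x\}$ are comparable uniformly in $x>0$.
By Theorems~\ref{thm:upper} and~\ref{thm:lower} and by \eqref{eq:minimax}, $\rho_T(q)$ has the order of
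\[
\inf_{B\ge B_0}\ \sup_{\sigma\ge0}\ \frac{\min\{H,\eps\}}{\min\{H,\eps^\star\}} .
\]
All budgets $B\ge HT$ give the same ratio, so we may write $B=\beta B_0$ with $1\le\beta\le T^{1/d}$.

We take the supremum separately for the three terms of $\eps$.
The term $B/T$ gives $\beta$, attained at $\sigma=0$, and the term $\es$ gives at most $1$.
The term $h=\ea$ increases continuously from $0$ to $\infty$ with $\sigma$. Its ratio is at most $1$ while $h<HT^{-1/d}$, and is nonincreasing once $h\ge H$.
In between, $n=\nu(h)$ ranges over $[1,T]$, we have $k(h)=\beta n^{1-1/d}\ge1$, and \eqref{eq:scales} gives
\[
\frac h{\es}=\Bigl(\frac{n}{\psi_q(\beta n^{1-1/d})^2}\Bigr)^{1/(d+2)}\le n^{1/d}=\frac{h}{HT^{-1/d}} .
\]
In this range $\eps^\star=\es$, so the ratio is $\max\{h/H,h/\es\}$, with $h/H\le1$. The supremum over $\sigma$ is therefore
\[
\max\{\beta,F(\beta)^{1/(d+2)}\},\qquad F(\beta)\coloneqq\max_{n\in[1,T]}\frac{n}{\psi_q(\beta n^{1-1/d})^2}.
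\]
The function $F$ is continuous and decreasing, and $1\le F(1)\le T$. Hence $\rho_T(q)$ has the order of the solution $\beta\in[1,T^{1/(d+2)}]$ of $\beta^{d+2}=F(\beta)$.

If $q$ is a number, this equation reads
\[
\beta^{d+4-2/q}=T^{(1-2(1-1/q)(1-1/d))_+}=T^{(2-(d-2)(q-2))_+/(dq)},
\]
so $\beta=T^\gamma$.
If $q=\sg$, it reads $\beta^5=T(1+\log\beta)$ for $d=1$, and $\beta^6=1+\log(\beta\sqrt T)$ for $d=2$. The solutions have orders $(T\log T)^{1/5}$ and $(\log T)^{1/6}$.
For $d\ge3$, \eqref{eq:d3} gives $F(1)\le2$, so $\beta$ is bounded.

For the last claim, $d=2$ and the budget in Theorem~\ref{thm:lower} is $B=\Theta(\sqrt T)$.
The number $u=k(\ea)=B\ea/H^2$ solves $u\psi_{\sg}(u)=\sigma B/H^2$, so $u=\Theta((T\log T)^{1/4})$.
Thus $\ea=\Theta(T^{-1/4}(\log T)^{1/4})$, and Theorem~\ref{thm:lower} gives the result.
\end{proof}

\end{document}
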